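# The Exact Price of Spatial Decompositions for Large Scale SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Large support vector machines (SVMs) are often trained by cutting the input space into $m$ cells and solving a small problem with $k$ samples on each. In fixed dimension this is known to preserve learning rates. These results carry no information once the dimension $d$ is comparable to the logarithm of the sample size, as it is on the usual benchmarks. We determine exactly what such a decomposition can learn as $d\to\infty$, for Gaussian inputs, any number of cells, and any cell size that is superpolynomial in $d$. The answer is the critical degree
$$\ell(m,k)=d\,m^{2/d}\,u(1+u),\qquad\text{where}\qquad (1+u)\log(1+u)-u\log u=\frac{\log k}{d}.$$
Gaussian SVMs on weighted Voronoi cells compete with all functions of smaller Hermite degree, for the hinge and the least squares loss. Just above this degree there are targets on which no label-independent partition beats random guessing, whatever learner is used in the cells. This yields the exact minimax risk of spatial decompositions over Sobolev balls and a zero-one law for their classification error. When $\log k$ and $\log m$ are proportional to $d$, spatial decompositions are strictly better than random chunks and strictly worse than a global SVM, by explicit factors.

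## 1 Introduction

The statistical theory of kernel methods is mature, but standard solvers need at least quadratic time in the sample size $n$. On millions of samples one therefore approximates the kernel matrix (Williams and Seeger, 2001), approximates the kernel (Rahimi and Recht, 2007), or splits the data. There are two basic ways of splitting. *Random chunks* train on random subsets and average the results (Zhang et al., 2015). *Spatial decompositions*, which go back to Bottou and Vapnik (1992), train one model for each cell of a partition of the input space. They are much cheaper at test time, because only one model is evaluated.

Thomann et al. (2017) asked how much accuracy a spatial decomposition costs. They proved that local Gaussian SVMs with the hinge loss attain the rates known for global SVMs. Their experiments show more than this theorem explains. At a fixed cell size the error of the spatial method usually keeps falling with $n$, while that of random chunks levels off. Larger cells sometimes reach the same error with fewer data, and on one data set the spatial method levels off as well. The four largest data sets in this comparison have 18 to 28 features and $n^{1/d}<2.5$. In this range a rate with a constant that depends on $d$ says nothing.

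The results of Meister and Steinwart (2016), Mücke (2019), Blaschzyk and Steinwart (2022), and Hamm and Steinwart (2022) are also rates in $n$ for a fixed learning problem. Tandon et al. (2016) and Carratino et al. (2021) bound the cost of a given partition in terms of local effective dimensions or of angles between local subspaces. They do not determine the smallest cost that a partition can have. For global kernel methods in growing dimension there is a precise theory when $n$ is polynomial in $d$ (Ghorbani et al., 2021; Lu et al., 2026; Zhou et al., 2026), and Biroli and Mézard (2024) study kernel density estimates when $n$ is exponential in $d$. We know of no sharp result for localized methods in growing dimension.

In this work we answer the question by upper and lower bounds that match, including the constant. For Gaussian inputs and $n=mk$, each strategy learns up to a critical Hermite degree and not beyond:

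| strategy | critical degree |
|---|---|
| global SVM, or any learning method | $\ell(1,n)$ |
| spatial decomposition | $\ell(m,k)=m^{2/d}\,\ell(1,k)$ |
| any number of random chunks (hinge or least squares risk) | $\ell(1,k)$ |

The lower bound covers every partition that is built without the labels, every choice of $k$ training points per cell, and every local learner. The upper bound is attained by ordinary Gaussian SVMs on cells of Voronoi type, which are therefore optimal among all these methods. The trade-off between $\log m$ and $\log k$ is analogous to the one between bits and qubits in the quantum source coding theorem of Hayden et al. (2002), and the lower bound uses tools from that area.

Section 2 describes local SVMs and their competitors. Section 3 states the results, and Section 4 evaluates them in an example. All proofs are in the appendices.

## 2 The local SVM approach and its competitors

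Let $D=((x_1,y_1),\dots,(x_n,y_n))$ be drawn i.i.d. from a distribution $P$ on $\mathbb R^d\times\mathbb R$. For $b>0$ let $H_b$ be the reproducing kernel Hilbert space of the Gaussian kernel
$$K_b(x,x'):=\exp(-b|x-x'|^2/2).$$
Given a partition $A_1,\dots,A_m$ of $\mathbb R^d$ and a cell size $k\ge2$, let $D_j$ consist of the first $k$ samples in $A_j$, or of all of them if there are fewer. For a loss $L$ and $\lambda>0$, the *local SVM* is
$$f_D:=\sum_{j=1}^m\mathbf 1_{A_j}f_{D_j},\qquad f_{D_j}:=\operatorname*{arg\,min}_{f\in H_b}\ \lambda\|f\|_{H_b}^2+\sum_{(x,y)\in D_j}L(y,f(x)).\tag{1}$$
If $n=mk$, its kernel matrices have at most $nk$ entries in total, instead of $n^2$.

We compare (1) with a much larger class of methods. An **$(m,k)$-rule** chooses a measurable partition $A_1,\dots,A_m$ and index sets $I_1,\dots,I_m$ of size at most $k$, using only $x_1,\dots,x_n$ and independent random numbers. Its prediction $f_D(x)$ at $x\in A_j$ may depend on the labels only through $(y_i)_{i\in I_j}$.

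Nothing else is restricted. The training sets may overlap and may leave their cells, and each cell may run cross validation or any other algorithm. Every learning method is a $(1,n)$-rule. Independent learning on any number of label-independent cells with at most $k$ samples each is a $(\lfloor2n/k\rfloor+1,k)$-rule, as one sees by merging small cells. This includes the spatial method in the main experiments of Thomann et al. (2017). Constant factors in $m$ will not affect our asymptotic results.

An **averaged $(m,k)$-rule** is a convex combination, with fixed weights, of any number of $(m,k)$-rules with values in $[-B,B]$. The bound $B$ is a fixed constant. Random chunks with clipped outputs form an averaged $(1,k)$-rule.

## 3 Oracle inequality, lower bound, and exact learning curves

We write $\mathcal R_L(f):=\int L(y,f(x))\,dP$ for the risk and $\mathcal R_L^*$ for its infimum over measurable $f$. We use the hinge loss $\max\{0,1-yt\}$ and the classification loss $\mathbf 1\{\operatorname{sign}t\ne y\}$ for $y=\pm1$, with $\operatorname{sign}0:=1$. We also use the least squares loss $(y-t)^2$, whose risk is minimized by $f^*(x):=\mathbb E(y\mid x)$.

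Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$ and $\|\cdot\|_p$ the norm of $L_p(\mu)$. Every $f\in L_2(\mu)$ has an orthogonal expansion $f=\sum_{i\ge0}f_{[i]}$ into Hermite polynomials of degree $i$. We put
$$f_{>\ell}:=\sum_{i>\ell}f_{[i]},\qquad |f|_s^2:=\sum_i i^s\|f_{[i]}\|_2^2 .$$
Thus $|f|_s$ is the Gaussian Sobolev seminorm of order $s$, and $|f|_1=\|\nabla f\|_2$.

The function $g(t):=(1+t)\log(1+t)-t\log t$ increases from $0$ to $\infty$. Throughout, $u$ and the *critical degree* are defined by
$$d\,g(u)=\log k,\qquad \ell(m,k):=d\,m^{2/d}\,u(1+u).\tag{2}$$
Limits refer to the following regime, in which all objects may depend on $d$ unless they are called fixed.

**(A)** We have $d\to\infty$ and $\log k/\log d\to\infty$. The number of cells $m\ge1$ is arbitrary, and $n=mk$.

We begin with the oracle inequality.

**Theorem 3.1.** *Let (A) be satisfied and fix $\varepsilon\in(0,1)$ and $M>0$. There are parameters $b,\lambda$ and a random partition into at most $m$ cells, chosen using only $d,m,k,\varepsilon,M$, such that the following holds for all sufficiently large $d$ and all $P$ with $P_X=\mu$.*

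*(i) For the hinge loss and every $f$ with $\|f\|_4\le M$, the local SVM (1) satisfies*
$$\mathbb E\,\mathcal R_{\rm hinge}(f_D)\le\mathcal R_{\rm hinge}(f)+\|f_{>(1-\varepsilon)\ell(m,k)}\|_2+\varepsilon .$$

*(ii) For the least squares loss and $\mathbb Ey^4\le M^4$, it satisfies*
$$\mathbb E\|f_D-f^*\|_2^2\le\|f^*_{>(1-\varepsilon)\ell(m,k)}\|_2^2+\varepsilon .$$

The partition is a weighted Voronoi partition. It has Gaussian centers $c_j$ and sends $x$ to the index minimizing $|x-c_j|^2+2\delta\log j$, where $\delta\sim m^{-2/d}$. One further cell collects the points that are far from all centers.

The proof has three ingredients. On average, a cell looks like a Gaussian distribution of variance $\delta$. Restricting a function to such a cell multiplies its Hermite degree by about $\delta$. Finally, an SVM with $k$ samples learns up to degree $du(1+u)$. This exceeds the degree $du$ that a count of polynomials suggests, because the inputs concentrate near a sphere.

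The next result shows that the degree cannot be improved. It is not asymptotic and is not restricted to Gaussian inputs. We write $Z$ for a centered Gaussian process with covariance $K_b$, independent of the inputs. Its Hermite degree is concentrated near $db$ when $d$ and $db$ are large.

**Theorem 3.2.** *Let $d,n,m\ge1$ and $k\ge2$. Let $P_X$ be $\mu$, or any distribution with a density bounded by $(2\pi e)^{-d/2}$. Let each label $y_i$ be a function of $Z(x_i)$ and of independent noise. Suppose that $db>\ell(m,k)$, define $v>u$ by $v(1+v)=b\,m^{-2/d}$, and put*
$$\kappa:=\exp\Big(-\frac{d\,(v-u)^2}{4v(1+v)}\Big).$$
*Then, for an independent test point $x\sim P_X$, every $(m,k)$-rule satisfies*
$$\mathbb E\big(f_D(x)-Z(x)\big)^2\ge1-\kappa,\qquad\mathbb P\big(\operatorname{sign}f_D(x)\ne\operatorname{sign}Z(x)\big)\ge\frac{1-\sqrt\kappa}2,$$
*and every averaged $(m,k)$-rule satisfies*
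$$|\mathbb E\,f_D(x)Z(x)|\le B\sqrt\kappa,\qquad|\mathbb E\,f_D(x)\operatorname{sign}Z(x)|\le B\sqrt\kappa .\tag{3}$$
*If $d$ and $k$ are as in (A) and $db\ge(1+\varepsilon)\ell(m,k)$ for a fixed $\varepsilon>0$, then $\kappa\to0$.*

The difficulty is that cells may have any shape. We show in Theorem B.2 that no partition into $m$ cells concentrates the spectrum of the kernel more than shrinking the whole Gaussian distribution by the factor $m^{-1/d}$ does. This is the same shrunken distribution that appears in the upper bound.

Together, the two theorems determine the minimax risk.

**Theorem 3.3.** *Let (A) be satisfied and fix $s,M>0$. Let $\mathcal P$ be the set of all $P$ with $P_X=\mu$, $\mathbb Ey^4\le M^4$, and $|f^*|_s\le R$. If $R^2/\ell(m,k)^s$ converges to a number in $(0,M^2/\sqrt3)$, then*
$$\inf_{(m,k)\text{-rules}}\ \sup_{P\in\mathcal P}\ \mathbb E\|f_D-f^*\|_2^2=(1+o(1))\,\frac{R^2}{\ell(m,k)^s}.$$
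*This value is attained by local least squares SVMs that do not depend on $s$ or $R$. The lower bound also holds for averaged $(m,k)$-rules, and for every sample size $n$.*

Applied to $(1,n)$, the theorem gives the minimax risk over all learning methods and shows that a global SVM attains it. Applied to $(1,k)$, it shows that averaging any number of random chunks does not improve on a single chunk. This does not contradict Zhang et al. (2015), whose chunks are larger than the effective dimension of the problem.

To compare the three strategies, define $\operatorname{eff}(g(t)):=e^{2-2g(t)}\,t(1+t)$ for $t>0$. Then (2) becomes
$$\ell(m,k)=e^{-2}\,d\,n^{2/d}\,\operatorname{eff}\Big(\frac{\log k}d\Big).\tag{4}$$
The logarithmic derivative of $\operatorname{eff}(g(t))$ is $1/t+1/(1+t)-2\log(1+1/t)>0$, and $g(t)=1+\log t+o(1)$ as $t\to\infty$. Hence $\operatorname{eff}$ increases strictly from $0$ to $1$. We distinguish three regimes.

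- If $\log k/d\to\infty$, then $\ell(m,k)\sim\ell(1,n)$. The decomposition costs nothing, however many cells it has.
- If $\log k/d\to\alpha>0$ and $\log n/d\to\alpha'\in(\alpha,\infty)$, it retains the fraction $\operatorname{eff}(\alpha)/\operatorname{eff}(\alpha')<1$ of the global degree. It beats random chunks by the factor $e^{2(\alpha'-\alpha)}$.
- If $\log m/d\to0$, then $\ell(m,k)\sim\ell(1,k)$. All cells together are worth no more than one random chunk.

For classification we obtain a zero-one law. Its positive half holds for all input distributions and needs only a bound on the radii of the cells.

**Theorem 3.4.** *Let (A) be satisfied, fix $\varepsilon\in(0,1)$, and let $y=\operatorname{sign}Z(x)$. Errors are averaged over $Z$ and $D$.*

*(i) Let $P_X$ be arbitrary. Suppose that a partition $A_1,\dots,A_m$, points $c_j$, and a radius $r$ satisfy*
$$\sum_jP_X\{x\in A_j:|x-c_j|>r\}\to0,\qquad b\,r^2\le(1-\varepsilon)\,\ell(1,k).$$
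*Then the classification error of the local SVM with the hinge loss, the kernel $K_b$, and a suitable $\lambda$ tends to $0$.*

*(ii) If $P_X\{|x|^2\le(1+o(1))d\}\to1$ and $db\le(1-\varepsilon)\ell(m,k)$, then this conclusion holds for an ordinary Voronoi partition with at most $m$ cells.*

*(iii) If $P_X$ is as in Theorem 3.2 and $db\ge(1+\varepsilon)\ell(m,k)$, then the classification error of every $(m,k)$-rule tends to $1/2$. Moreover, every averaged $(m,k)$-rule has hinge risk at least $1-o(1)$.*

Parts (ii) and (iii) match for $\mu$ and for the uniform distribution on the centered ball of volume $(2\pi e)^{d/2}$. For the uniform distribution on $[-1,1]^d$, rescaling places the transition in $db/\ell(m,k)$ between $3$ and $\pi e/2<4.27$.

Finally, we return to the margin-noise condition used by Thomann et al. (2017). Let $\eta(x):=P(y=1\mid x)$ and $X_{\pm1}:=\{x:\pm(2\eta(x)-1)>0\}$. For $x\in X_{\pm1}$ let $\Delta_\eta(x):=\operatorname{dist}(x,X_{\mp1})$, and let $\Delta_\eta:=0$ elsewhere. The distribution has *margin-noise exponent* $\beta$ if
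$$\int_{\{\Delta_\eta<t\}}|2\eta-1|\,dP_X\le(c_{\rm MNE}\,t)^\beta\qquad\text{for all }t>0.$$

**Corollary 3.5.** *In the setting of Theorem 3.1(i) with $M=1$ and $\varepsilon\le1/3$, let $P$ have margin-noise exponent $\beta$. Then for all $t>0$*
$$\mathbb E\,\mathcal R_{\rm class}(f_D)-\mathcal R^*_{\rm class}\le2(c_{\rm MNE}\,t)^\beta+3\exp\big(-t\sqrt{\ell(m,k)}/5\big)+\varepsilon .$$

So local SVMs resolve the decision boundary at the scale $\ell(m,k)^{-1/2}$, with no hidden dependence on $d$. If $\log k$ and $\log n$ are proportional to $d$, this scale is of order $d^{-1/2}$, although the cells have radii of order $d^{1/2}$.

## 4 Toy Example

Let $P_X=\mu$, $k=4^d$, and $m=\lceil(27/16)^d\rceil$. Since $g(1)=\log4$ and $g(2)=\log(27/4)$, all quantities are explicit. The last column below refers to Theorem 3.3 with $\|\nabla f^*\|_2^2\le d$ and $M=1$.

| strategy | limit of $\ell/d$ | limit of the minimax risk |
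|---|---|---|
| global | $6$ | $1/6\approx0.167$ |
| spatial | $729/128\approx5.70$ | $128/729\approx0.176$ |
| random chunks | $2$ | at least $1/2$, which one chunk attains |

Now let $y=\operatorname{sign}Z(x)$ with fixed $b$. For $2<b<729/128$ the error of the local SVM tends to $0$, while that of each random chunk tends to $1/2$. For $729/128<b<6$ the error of the global SVM tends to $0$, while that of every $(m,k)$-rule tends to $1/2$.

We also evaluate (2) at $d=28$ and $n=10^7$, about the size of the HIGGS experiment of Thomann et al. (2017). Here $\ell(1,n)\approx7.5$.

| cell size $k$ | 2000 | 5000 | 10000 | 15000 |
|---|---|---|---|---|
| $\ell(1,k)$ | 2.3 | 2.7 | 3.0 | 3.2 |
| $\ell(n/k,k)$ | 4.1 | 4.6 | 4.9 | 5.1 |

These are values of an asymptotic formula and not guarantees for that data set. They do follow the reported pattern: the smallest cells beat the largest random chunks, and larger cells bring a moderate further gain.

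## 5 Conclusion

For Gaussian inputs of growing dimension, the price of a spatial decomposition is the factor $\operatorname{eff}(\log k/d)/\operatorname{eff}(\log n/d)$ in the critical degree. Gaussian SVMs on cells of Voronoi type pay exactly this price, and no other label-independent partition or local learner pays less.

Our upper bounds have an additive error $o(1)$, so they complement the known rates in fixed dimension and do not replace them. The lower bounds do not cover partitions chosen with the labels. For averaged rules they concern the hinge and least squares risks, and not the sign of the average. These cases, and the exact threshold for anisotropic inputs, are left open.

## A Proofs

We first collect some facts about $g$. It is concave, and $g'(t)=\log(1+1/t)\ge1/(1+t)$. For fixed $C$ we have $d\,g(C/d)=O(\log d)$, so (A) implies $du\to\infty$ and hence $du/(1+u)\to\infty$. If $v=(1-\varepsilon')u$ for a fixed $\varepsilon'\in(0,1)$, it follows that
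$$\theta:=\frac{e^{d\,g(v)}}k\le\exp\Big(-\frac{\varepsilon'du}{1+u}\Big)\to0,\qquad d\,v(1+v)\to\infty .\tag{5}$$

Next we recall the eigenfunctions of the Gaussian kernel; compare Rasmussen and Williams (2006, Section 4.3.1). Let $h_a$, $a\in\mathbb N_0^d$, be the orthonormal Hermite polynomials for $\mu$, and let $|a|:=\sum_ia_i$. For $|\rho|<1$, Mehler's formula states that
$$\sum_a\rho^{|a|}h_a(z)h_a(z')=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\,z\cdot z'-\rho^2(|z|^2+|z'|^2)}{2(1-\rho^2)}\Big).\tag{6}$$
For $v>0$ put $b_0:=v(1+v)$, $\zeta:=v/(1+v)$, and
$$\psi_a(z):=(1+2v)^{d/4}e^{-v|z|^2/2}\,h_a\big(\sqrt{1+2v}\,z\big),\qquad\tau_a:=(1+v)^{-d}\zeta^{|a|}.$$
The $\psi_a$ form an orthonormal basis of $L_2(\mu)$, and (6) with $\rho=\zeta$ gives
$$K_{b_0}(z,z')=\sum_a\tau_a\psi_a(z)\psi_a(z').\tag{7}$$
Hence the functions $e_a:=\sqrt{\tau_a}\,\psi_a$ form an orthonormal basis of $H_{b_0}$. Since $g(v)=\log(1+v)-v\log\zeta$ and $\sum_a\tau_a=1$, we have
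$$\tau_a\ge e^{-d\,g(v)}\ \text{ for }|a|\le dv,\qquad\#\{a:|a|\le dv\}\le e^{d\,g(v)}.\tag{8}$$

Theorem 3.1 rests on three lemmas. The first is the leave-one-out argument of Zhang (2003), applied on each cell.

**Lemma A.1.** *Let $n=mk$, fix a partition, and let $G=\sum_j\mathbf 1_{A_j}G_j$ with $G_j\in H_b$. Put*
$$J:=\mathcal R_L(G)+\frac\lambda k\sum_j\Big(P_X(A_j)+\frac1m\Big)\|G_j\|_{H_b}^2 .$$
*Then the local SVM satisfies $\mathbb E\mathcal R_L(f_D)\le J+1/(2\lambda)$ for the hinge loss, and $\mathbb E\mathcal R_L(f_D)\le(1+1/\lambda)^2J$ for the least squares loss.*

*Proof.* Let $f$ be the SVM for $t+1$ i.i.d. samples from $P(\cdot\mid x\in A_j)$, and let $f^{-i}$ be the SVM without the $i$-th sample. By the optimality condition for $f$, there is a subgradient $l_i$ of $L(y_i,\cdot)$ at $f(x_i)$ such that $-l_iK_b(x_i,\cdot)$ is a subgradient at $f$ of the objective minimized by $f^{-i}$. That objective is $2\lambda$-strongly convex, so
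$$|f(x_i)-f^{-i}(x_i)|\le\|f-f^{-i}\|_{H_b}\le|l_i|/(2\lambda).$$
For the hinge loss $|l_i|\le1$, so leaving out a sample increases its loss by at most $1/(2\lambda)$. For the least squares loss $|l_i|=2|y_i-f(x_i)|$, so the loss increases at most by the factor $(1+1/\lambda)^2$.

The expected leave-one-out loss equals the expected risk of the SVM with $t$ samples. By comparison with $G_j$, the expected mean training loss of $f$ is at most the risk of $G_j$ plus $\lambda\|G_j\|_{H_b}^2/(t+1)$. Both risks refer to the conditional distribution on the cell.

Given its size, $D_j$ is an i.i.d. sample from this distribution. The number of samples in $A_j$ is binomial, whence $\mathbb E(1+|D_j|)^{-1}\le1/k+1/(nP_X(A_j))$. Multiplying by $P_X(A_j)$ and summing over the cells of positive mass proves the claim. ∎

We now construct the partition, adapting the functional representation of Li and El Gamal (2018). Fix $S\ge1$ and put
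$$\delta:=\min\{1,\ m^{-2/d}\exp(2d^{-1/4})\}.$$
Let $Q$ be the law of $(c,x)$, where $c\sim\mathcal N(0,(1-\delta)I)$ and $z\sim\mu$ are independent and $x=c+\sqrt\delta\,z$. Note that $x\sim\mu$.

If $\delta=1$, we use the single cell $A_1=\mathbb R^d$ with center $c_1=0$, and we put $A_*:=\emptyset$. If $\delta<1$, the density of $Q$ with respect to the product of its marginals is
$$w(c,x)=\delta^{-d/2}\exp\Big(\frac{|x|^2}2-\frac{|x-c|^2}{2\delta}\Big).$$
Draw $c_1,\dots,c_{m-1}$ independently from $\mathcal N(0,(1-\delta)I)$. For each $x$ take the first index $j$ that maximizes $w(c_j,x)/j$. Put $x$ into $A_j$ if $S\,w(c_j,x)\ge j$, and into the remainder cell $A_*$ otherwise. In the next lemma and in the proof of Theorem 3.1, sums over $j$ exclude $A_*$.

**Lemma A.2.** *For every measurable $\phi\ge0$ we have*
$$\mathbb E\sum_j\int_{A_j}\phi(c_j,x)\,d\mu(x)\le S\,\mathbb E_Q\phi .$$
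*Moreover, $\mathbb E\mu(A_*)\le e^{1-S/2}+o(1)$.*

*Proof.* We may assume $\delta<1$. The first claim follows from $\mathbf 1_{A_j}(x)\le\mathbf 1\{j\le Sw(c_j,x)\}$ and $\sum_j\mathbf 1\{j\le Sw\}\le Sw$, because the centers are identically distributed.

A given $x$ lies in $A_*$ only if $Sw(c_j,x)<j$ for all $j<m$. By independence, the probability of this event is at most
$$\exp\big(-\mathbb E_c\min\{m-1,\lfloor Sw\rfloor\}\big)\le\exp\big(1-\mathbb E_c[Sw\,\mathbf 1\{Sw\le m\}]\big)=\exp\big(1-S\,Q(Sw\le m\mid x)\big).$$
Markov's inequality now gives $\mathbb E\mu(A_*)\le e^{1-S/2}+2Q(Sw>m)$. Under $Q$ we have $\log(w/m)=(|x|^2-|z|^2)/2-d^{3/4}$. Both $|x|^2$ and $|z|^2$ have mean $d$ and variance $2d$, so $Q(Sw>m)\to0$. ∎

The third lemma supplies the local approximations. We choose
$$v:=(1-\varepsilon/8)u,\qquad b_0:=v(1+v),\qquad\ell_0:=db_0,\qquad b:=b_0/\delta .$$
Let $\chi$ be the continuous function that equals $1$ on $[-1,1-\varepsilon/2]$, vanishes on $[1,\infty)$, and is affine in between. Let $N:=-\Delta+z\cdot\nabla$ be the Ornstein–Uhlenbeck operator, so that $Nf_{[i]}=i f_{[i]}$.

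**Lemma A.3.** *Let (A) be satisfied. For $f\in L_4(\mu)$ put $\tilde f:=\chi(\delta N/\ell_0)f$. There is a measurable family $G_c\in H_b$ with*
$$\mathbb E_Q\|G_c\|_{H_b}^2\le e^{d\,g(v)}\|f\|_2^2,\qquad\mathbb E_Q\big(G_c(x)-\tilde f(x)\big)^2\le o(1)\,\|f\|_4^2,$$
*where $o(1)$ does not depend on $f$.*

*Proof.* Consider the harmonic oscillator $W:=N+b_0(|z|^2-d)$ on $L_2(\mu)$. For a polynomial $h$, differentiation gives
$$W\big(e^{-v|z|^2/2}h\big)=e^{-v|z|^2/2}\big(-\Delta h+(1+2v)\,z\cdot\nabla h-dv^2h\big).$$
Thus $W\psi_a=\big((1+2v)|a|-dv^2\big)\psi_a$. This eigenvalue is at least $-\ell_0$, and it is smaller than $\ell_0$ exactly when $|a|<dv$.

Put $F_c(z):=f(c+\sqrt\delta z)$ and
$$G_c(x):=\big[\chi(W/\ell_0)F_c\big]\big((x-c)/\sqrt\delta\big).$$
The function in brackets is a combination of the $\psi_a$ with $|a|<dv$. The change of variables maps $H_{b_0}$ isometrically onto $H_b$. So (8) gives $\|G_c\|^2_{H_b}\le e^{d\,g(v)}\|F_c\|_2^2$. Since $\mathbb E\|F_c\|_p^p=\|f\|_p^p$, the first claim follows.

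For the second claim we first replace $W$ by $N$. Let $\xi$ be the stationary Ornstein–Uhlenbeck process with generator $-N$, and fix an integer $i\ge0$. The Feynman–Kac formula gives
$$e^{-iW/\ell_0}F(z)=\mathbb E\big[e^YF(\xi_{i/\ell_0})\mid\xi_0=z\big],\qquad Y:=-b_0\int_0^{i/\ell_0}(|\xi_t|^2-d)\,dt .$$
Without the factor $e^Y$, the expectation equals $e^{-iN/\ell_0}F(z)$. We have $Y\le i$, so $|e^Y-1|\le e^i|Y|$. Moreover $\mathbb E(|\xi_t|^2-d)^4=12d(d+4)\le60d^2$, so $(\mathbb EY^4)^{1/4}\le3i/\sqrt d$. By Hölder's inequality,
$$\|e^{-iW/\ell_0}F-e^{-iN/\ell_0}F\|_2\le3i\,e^i\,d^{-1/2}\|F\|_4 .$$
By the Weierstrass theorem, $\chi(t)$ is a uniform limit on $[-1,\infty)$ of polynomials in $e^{-t}$. These polynomials do not depend on $d$, and the interval contains the spectra of $W/\ell_0$ and $N/\ell_0$. Therefore, uniformly in $F$,
$$\|\chi(W/\ell_0)F-\chi(N/\ell_0)F\|_2\le o(1)\,\|F\|_4 .\tag{9}$$

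It remains to compare local and global degrees. Write $c=\sqrt{1-\delta}\,z'$ with $z'\sim\mu$. The addition formula for Hermite polynomials reads
$$h_a(x)=\sum_{a'\le a}\pi_a(a')^{1/2}\,h_{a-a'}(z')\,h_{a'}(z),$$
where $\pi_a$ is the product of the binomial laws $\mathrm{Bin}(a_i,\delta)$. The products $h_{a-a'}(z')h_{a'}(z)$ are orthonormal for distinct pairs $(a,a')$. With $\nu_i\sim\mathrm{Bin}(i,\delta)$ we obtain
$$\mathbb E_Q\big([\chi(N/\ell_0)F_c](z)-\tilde f(x)\big)^2=\sum_i\|f_{[i]}\|_2^2\ \mathbb E\big(\chi(\nu_i/\ell_0)-\chi(\delta i/\ell_0)\big)^2 .$$
If $\delta i\le2\ell_0$, the last expectation is at most $(2/\varepsilon)^2\delta i/\ell_0^2\le8/(\varepsilon^2\ell_0)$, because $\chi$ is $(2/\varepsilon)$-Lipschitz. If $\delta i>2\ell_0$, it is at most $\mathbb P(\nu_i<\ell_0)\le2/\ell_0$ by Chebyshev's inequality. By (5) we have $\ell_0\to\infty$. Together with (9) and $\mathbb E\|F_c\|_4^2\le\|f\|_4^2$, this proves the second claim. ∎

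**Proof of Theorem 3.1.** We use the partition and the value of $b$ defined above, and $\lambda:=\theta^{-1/2}\to\infty$ with $\theta$ from (5). In case (ii) let $f:=f^*$, which satisfies $\|f\|_4\le M$. Let $G$ equal $G_{c_j}$ on $A_j$ and $0$ on $A_*$.

For large $d$,
$$(1-\varepsilon/2)\,\ell_0/\delta\ge(1-\varepsilon/2)(1-\varepsilon/8)^2e^{-2d^{-1/4}}\ell(m,k)\ge(1-\varepsilon)\ell(m,k).$$
Hence $\|f-\tilde f\|_2\le\|f_{>(1-\varepsilon)\ell(m,k)}\|_2$. Lemmas A.2 and A.3, with Hölder's inequality on $A_*$, now give
$$\big(\mathbb E\|G-f\|_2^2\big)^{1/2}\le\|f_{>(1-\varepsilon)\ell(m,k)}\|_2+Me^{(1-S/2)/4}+o(1).\tag{10}$$
The same lemmas give
$$\frac\lambda k\,\mathbb E\sum_j\Big(\mu(A_j)+\frac1m\Big)\|G_{c_j}\|_{H_b}^2\le\lambda(S+1)\,\theta M^2\to0 .$$

We apply Lemma A.1 conditionally on the centers. For the hinge loss, $\mathcal R_L(G)\le\mathcal R_L(f)+\|G-f\|_2$. For the least squares loss, $\mathcal R_L(G)=\mathcal R_L^*+\|G-f^*\|_2^2$ with $\mathcal R_L^*\le M^2$. Both assertions follow from (10) once $S$ is large enough in terms of $\varepsilon$ and $M$. All terms $o(1)$ are uniform in $P$ and $f$. ∎

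**Proof of Theorem 3.2.** We condition on the inputs, the label noise, and the random numbers of an $(m,k)$-rule. This fixes the sets $A_j$ and $I_j$ and leaves the law of $Z$ unchanged. Let $\Phi(x):=K_b(x,\cdot)$, and let $\Pi_j$ be the orthogonal projection of $H_b$ onto the span of $\{\Phi(x_i):i\in I_j\}$.

For $x\in A_j$, the prediction $f_D(x)$ is a function of $(Z(x_i))_{i\in I_j}$. The conditional mean $\hat Z(x)$ of $Z(x)$ given these values has variance $\rho(x):=\|\Pi_j\Phi(x)\|^2_{H_b}$, and $Z(x)-\hat Z(x)$ is independent of them. Hence $\mathbb E(f_D(x)-Z(x))^2\ge1-\rho(x)$. If $|f_D|\le B$, then also $|\mathbb Ef_D(x)Z(x)|\le B\sqrt{\rho(x)}$ and
$$|\mathbb Ef_D(x)\operatorname{sign}Z(x)|\le B\,\mathbb E\big[\operatorname{sign}\hat Z(x)\operatorname{sign}Z(x)\big]=\frac{2B}\pi\arcsin\sqrt{\rho(x)}\le B\sqrt{\rho(x)}.$$

We claim that $\int\rho\,dP_X\le\kappa$. This gives the least squares bound, and it gives (3) by Jensen's inequality and linearity. The classification bound then follows by applying (3) to the $(m,k)$-rule $\operatorname{sign}f_D$.

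To prove the claim, let $p$ be the density of $P_X$, let $q>1$, and put $\phi(q):=\log((1+v)^q-v^q)$. We use the notation of Appendix B. Since $\Pi_j$ has rank at most $k$, Hölder's inequality for Schatten norms and Theorem B.2 give
$$\int\rho\,dP_X=\sum_j\operatorname{tr}\big(\Pi_jT[p\mathbf 1_{A_j}]\big)\le k^{1-1/q}e^{-d\phi(q)/q}=\exp\Big(-\frac dq\big(\phi(q)-(q-1)g(u)\big)\Big).$$
Let $\gamma:=g'(v)=-\log\zeta$. From $\phi(q)=q\log(1+v)+\log(1-\zeta^q)$ we obtain
$$\phi(1)=0,\qquad\phi'(1)=g(v),\qquad\phi''(q)=-\frac{\gamma^2\zeta^q}{(1-\zeta^q)^2}\ge-\gamma^2v(1+v).$$
Concavity of $g$ gives $g(v)-g(u)\ge\gamma(v-u)$. Choose $q=1+t$ with $t:=(v-u)/(\gamma v(1+v))$. Then $q\le2$, because $\gamma(1+v)\ge1$, and
$$\phi(q)-t\,g(u)\ge t\gamma(v-u)-\frac{t^2\gamma^2v(1+v)}2=\frac{(v-u)^2}{2v(1+v)}.$$
This proves the claim.

Finally, $v(1+v)\ge(1+\varepsilon)u(1+u)$ implies $v\ge\sqrt{1+\varepsilon}\,u$. In that case $-\log\kappa\ge\frac14\big(1-(1+\varepsilon)^{-1/2}\big)^2\,du/(1+u)\to\infty$. ∎

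**Proof of Theorem 3.3.** Write $\ell:=\ell(m,k)$ and $\varrho:=\lim R^2/\ell^s$. For $P\in\mathcal P$ we have $\|f^*_{>(1-\varepsilon)\ell}\|_2^2\le R^2/((1-\varepsilon)\ell)^s$. The upper bound thus follows from Theorem 3.1(ii) by letting $\varepsilon\to0$ sufficiently slowly.

For the lower bound fix $\sigma,\varepsilon>0$ with $(1+\varepsilon)^{2s}\sigma^2<\varrho$. Let $db=(1+\varepsilon)\ell$ and $y=\sigma Z(x)$. Let $\mathcal G$ be the event that this random distribution belongs to $\mathcal P$. We first show that $\mathbb P(\mathcal G)\to1$.

The variables $\|Z\|_2^2$ and $\|Z\|_4^4$ have means $1$ and $3$. Their variances are at most
$$96\iint K_b^2\,d\mu\,d\mu=96(1+4b)^{-d/2},$$
which tends to $0$ because $d\to\infty$ and $db\to\infty$. As $3\sigma^4<M^4$, the moment condition holds with probability tending to one.

For the Sobolev condition, write $K_b(x,x')=\mathbb Ee^{\mathrm i\omega\cdot(x-x')}$ with $\omega\sim\mathcal N(0,bI)$. The part of degree $j$ of $x\mapsto e^{\mathrm i\omega\cdot x}$ has squared norm $e^{-|\omega|^2}|\omega|^{2j}/j!$. Hence $\mathbb E\|Z_{[j]}\|_2^2=\mathbb P(\nu=j)$, where $\nu$ is conditionally Poisson with mean $|\omega|^2$. The ratio $\nu/(db)$ tends to $1$ in probability, and each of its moments stays bounded. So the degrees above $(1+\varepsilon)db$ contribute $o((db)^s)$ to $\mathbb E|Z|_s^2$. The other degrees contribute at most $((1+\varepsilon)db)^s\|Z\|_2^2$ to $|Z|_s^2$. Thus
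$$|\sigma Z|_s^2\le\sigma^2\big((1+\varepsilon)^{2s}+o_{\mathbb P}(1)\big)\ell^s,$$
and $\mathbb P(\mathcal G)\to1$ follows.

For an averaged rule with any sample size, the supremum over $\mathcal P$ is at least
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|f_D-\sigma Z\|_2^2\big]\ge\sigma^2\,\mathbb E\big[\mathbf 1_{\mathcal G}\|Z\|_2^2\big]-2\sigma\,\mathbb E\big[\mathbf 1_{\mathcal G}\langle f_D,Z\rangle_{L_2(\mu)}\big]\ge\sigma^2-o(1).\tag{11}$$
Here we used (3) and $\mathbb E[\mathbf 1_{\mathcal G^c}\|Z\|_2^2]\le(3\,\mathbb P(\mathcal G^c))^{1/2}$.

For an arbitrary $(m,k)$-rule we apply (11) to the rule clipped at $\pm B$. Clipping increases $|f_D-\sigma Z|$ by at most $(|\sigma Z|-B)_+$. The second moment of this term does not depend on $d$ and tends to $0$ as $B\to\infty$. So the lower bound $\sigma^2-o(1)$ holds again, uniformly over the rules. Letting $\sigma^2\uparrow\varrho$ completes the proof. ∎

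**Proof of Theorem 3.4.** (i) Let $v:=(1-\varepsilon/4)u$, so that $b_0=v(1+v)\ge(1-\varepsilon/2)u(1+u)$. On the cell $A_j$ we use the variable $z:=\sqrt{b/b_0}\,(x-c_j)$, which turns $K_b$ into $K_{b_0}$. If $|x-c_j|\le r$, then
$$|z|^2\le\frac{1-\varepsilon}{1-\varepsilon/2}\,d\le(1-\varepsilon/2)\,d .$$
By (7) we can expand $Z(x)=\sum_a\xi_{j,a}e_a(z)$, where for each $j$ the coefficients are independent standard normal variables. Let $G_j$ be the part of this sum with $|a|\le dv$. Then (8) gives $\mathbb E\|G_j\|_{H_b}^2\le e^{d\,g(v)}$, and
$$\mathbb E\big(Z(x)-G_j(x)\big)^2=\sum_{|a|>dv}e_a(z)^2 .\tag{12}$$

The numbers $e_a(z)^2$ form a probability distribution on $\mathbb N_0^d$. By (6), the moment generating function of $|a|$ at $t$ is proportional to
$$(1-\rho^2)^{-d/2}\exp\Big((1+2v)|z|^2\frac\rho{1+\rho}\Big),\qquad\rho=\zeta e^t .$$
Differentiating its logarithm at $t=0$ shows that $|a|$ has mean and variance
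$$dv-\frac{b_0(d-|z|^2)}{1+2v}\qquad\text{and}\qquad\frac{2db_0^2+b_0|z|^2}{(1+2v)^2}.$$
For $|x-c_j|\le r$, Chebyshev's inequality therefore bounds (12) by $4\varepsilon^{-2}(2/d+1/(db_0))$, which tends to $0$ by (5). For all other $x$, (12) is at most $1$. Hence $G:=\sum_j\mathbf 1_{A_j}G_j$ satisfies $\mathbb E\int(Z-G)^2dP_X\to0$.

For fixed $t>0$, the expected hinge risk of $tG$ is then at most $\mathbb E(1-t|Z(x)|)_++o(1)\le1/t+o(1)$. We apply Lemma A.1 to $tG$, conditionally on $Z$ and with $\lambda:=\theta^{-1/2}$. This gives
$$\mathbb E\mathcal R_{\rm hinge}(f_D)\le\frac1t+2t^2\lambda\theta+\frac1{2\lambda}+o(1)=\frac1t+o(1).$$
Since $t$ is arbitrary and the hinge loss dominates the classification loss, (i) follows.

(ii) By Rogers (1963), there is an absolute constant $C$ such that for $d\ge9$ a ball of radius $r_0$ can be covered by $Cd^{5/2}(r_0/r)^d$ balls of radius $r<r_0$. So a ball of radius $(1+o(1))\sqrt d$ can be covered by at most $m$ balls of radius $r\le(1+o(1))\sqrt d\,m^{-1/d}$. If $m\le Cd^{5/2}$, the ball itself is such a cover. For large $d$ we get $br^2\le(1-\varepsilon/2)\ell(1,k)$, and (i) applies to the Voronoi partition of the centers.

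(iii) This follows from (3) and $\kappa\to0$, since the hinge loss is at least $1-yf_D(x)$. ∎

**Proof of Corollary 3.5.** We smooth with the noise operator before truncating, as Feldman et al. (2017) do on the Boolean cube. Let $f_0(x):=1$ if $\operatorname{dist}(x,X_1)\le\operatorname{dist}(x,X_{-1})$, and $f_0(x):=-1$ otherwise. For $\tau>0$ put $f:=e^{-\tau N}f_0$. Then $|f|\le1$ and $\|f_{>\ell}\|_2\le e^{-\tau\ell}$ for every $\ell$.

By Steinwart and Christmann (2008, Theorem 2.31), the excess hinge risk of $f$ equals $\int|2\eta-1|\,|f-\operatorname{sign}(2\eta-1)|\,d\mu$. The set $\{\Delta_\eta<t\}$ contributes at most $2(c_{\rm MNE}t)^\beta$.

The sets $U:=X_1\cap\{\Delta_\eta\ge t\}$ and $V:=\{f_0=-1\}$ have distance at least $t/2$, and $1-f=2e^{-\tau N}\mathbf 1_V$. The Davies–Gaffney inequality (Grigor'yan, 2009, Chapter 12) states that
$$\int_Ue^{-\tau N}\mathbf 1_V\,d\mu\le\sqrt{\mu(U)\mu(V)}\,\exp\big(-\operatorname{dist}(U,V)^2/(4\tau)\big).$$
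As $U$ and $V$ are disjoint, $U$ contributes at most $e^{-t^2/(16\tau)}$. The same bound holds for $X_{-1}\cap\{\Delta_\eta\ge t\}$.

Now take $\ell:=(1-\varepsilon)\ell(m,k)$ and $\tau:=t/(4\sqrt\ell)$. Theorem 3.1(i) bounds the expected excess hinge risk of $f_D$ by $2(c_{\rm MNE}t)^\beta+3e^{-t\sqrt\ell/4}+\varepsilon$. By the theorem cited above, this also bounds the excess classification risk. Finally, $\sqrt{2/3}/4>1/5$. ∎

## B Appendix

Fix $b>0$ and $q\in(1,\infty)$. For an integrable function $f$ on $\mathbb R^d$ let
$$T[f]:=\int f(x)\,\langle\Phi(x),\cdot\rangle\,\Phi(x)\,dx,\qquad\Phi(x)=K_b(x,\cdot).$$
This is a trace class operator on $H_b$. We write $\|T\|_{(q)}:=(\operatorname{tr}|T|^q)^{1/q}$ for the Schatten norm and $\|\cdot\|_{L_r}$ for norms with respect to Lebesgue measure. Let $r':=r/(r-1)$, and let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$ on $\mathbb R$.

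The following auxiliary inequality belongs to the family of Gaussian optimality results begun by Lieb (1990); see Gao and Adesso (2026) for recent results of this kind for Schatten norms. The proof uses established methods. It combines the tensorization argument of King (2003) with the rotation and central limit argument used by Geng and Nair (2014).

**Theorem B.1.** *Let $r\in(1,\infty)$, and let $C:=\sup_{\sigma>0}\|T[\varphi_\sigma]\|_{(q)}/\|\varphi_\sigma\|_{L_r}$, computed in dimension one, be finite. Then every integrable $f\ge0$ on $\mathbb R^d$ satisfies $\|T[f]\|_{(q)}\le C^d\|f\|_{L_r}$.*

*Proof. Step 1: tensorization.* For finitely many positive semidefinite matrices $R_i,G_i$ we have
$$\Big\|\sum_iR_i\otimes G_i\Big\|_{(q)}\le\Big\|\sum_i\|G_i\|_{(q)}R_i\Big\|_{(q)}.$$
To see this, normalize to $\|G_i\|_{(q)}=1$. Let $V$ be the block row $(R_1^{1/2},R_2^{1/2},\dots)$, and let $G$ be block diagonal with blocks $I\otimes G_i$. The Lieb–Thirring inequality $\operatorname{tr}(FGF^*)^q\le\operatorname{tr}((F^*F)^qG^q)$ (King, 2003, Equation (19)), with $F=V\otimes I$, gives
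$$\operatorname{tr}\Big(\sum_iR_i\otimes G_i\Big)^q\le\operatorname{tr}\big(((V^*V)^q\otimes I)\,G^q\big)=\operatorname{tr}(V^*V)^q=\operatorname{tr}\Big(\sum_iR_i\Big)^q .$$

The Gaussian kernel is a product kernel. For integrable $F\ge0$ on $\mathbb R\times\mathbb R^{d-1}$ we conclude that
$$\|T[F]\|_{(q)}\le\|T[\bar F]\|_{(q)},\qquad\bar F(x):=\|T[F(x,\cdot)]\|_{(q)}.\tag{13}$$
Indeed, for continuous $F$ with compact support this follows from Riemann sums. Both sides are continuous in $F\in L_1$, since $\|T[f]\|_{(q)}\le\|f\|_{L_1}$. By (13) and induction, it suffices to treat $d=1$.

*Step 2: existence of maximizers.* Let $w(x):=e^{-\epsilon x^2}$ with $\epsilon>0$, and put
$$C_\epsilon:=\sup\{\|T[wf]\|_{(q)}:f\ge0,\ \|f\|_{L_r}\le1\}.$$
The function $x\mapsto w(x)\langle\Phi(x),\cdot\rangle\Phi(x)$, with values in the trace class, is a limit of simple functions in $L_{r'}$. Hence the linear map $f\mapsto T[wf]$ is compact on $L_r$.

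Every maximizing sequence has a weakly convergent subsequence, and by compactness its limit is a maximizer. This limit has norm one, so the convergence holds in norm. Thus the set $\mathcal M$ of maximizers is nonempty and compact in $L_r$. Consequently $\mathcal D:=\{f^r:f\in\mathcal M\}$ is a set of probability densities that is compact in $L_1$.

*Step 3: rotation.* For $f\in\mathcal M$ put
$$F(x,x'):=f\Big(\frac{x'+x}{\sqrt2}\Big)f\Big(\frac{x'-x}{\sqrt2}\Big),\qquad f_1(x):=\|F(x,\cdot)\|_{L_r}.$$
Both the kernel and $w\otimes w$ are invariant under rotations of $\mathbb R^2$. Moreover, $\|T[\cdot]\|_{(q)}$ is monotone on nonnegative functions. So (13) gives
$$C_\epsilon^2=\|T[(w\otimes w)F]\|_{(q)}\le C_\epsilon\|T[wf_1]\|_{(q)}.$$
Since $\|f_1\|_{L_r}=1$, we obtain $f_1\in\mathcal M$. In other words, if $X_1,X_2$ are i.i.d. with a density in $\mathcal D$, then $Y:=(X_1-X_2)/\sqrt2$ has a density in $\mathcal D$.

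*Step 4: central limit theorem.* The variable $Y$ is symmetric. Iterating Step 3 shows that for i.i.d. copies $Y_i$ and every $j$, the sum $2^{-j/2}\sum_{i\le2^j}Y_i$ has a density in $\mathcal D$. These laws are therefore tight.

The characteristic function $\phi$ of $Y$ has values in $[0,1]$. By tightness there is $t>0$ with $\phi(t2^{-j/2})^{2^j}\ge1/2$ for all $j$. Then $2^j(1-\phi(t2^{-j/2}))\le\log2$, and Fatou's lemma gives $\mathbb EY^2<\infty$. By the central limit theorem and compactness, $\mathcal D$ contains a centered Gaussian density.

For the corresponding $f\in\mathcal M$, the function $wf$ is a multiple of some $\varphi_\sigma$. Hence $C_\epsilon\le C\|wf\|_{L_r}\le C$. Letting $\epsilon\to0$ completes the proof. ∎

We deduce the inequality for partitions. The device of choosing the exponent so that a prescribed Gaussian becomes optimal is also used by De Palma et al. (2017).

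**Theorem B.2.** *Let $p$ be the density of $\mu$, or any probability density on $\mathbb R^d$ that is bounded by $(2\pi e)^{-d/2}$. Let $v>0$ solve $v(1+v)=b\,m^{-2/d}$. Then every measurable partition $A_1,\dots,A_m$ satisfies*
$$\sum_{j=1}^m\|T[p\mathbf 1_{A_j}]\|_{(q)}\le\|T[\varphi_{m^{-1/d}}]\|_{(q)}^{\,d}=\big((1+v)^q-v^q\big)^{-d/q}.$$

*Proof.* By (7) and scaling, the eigenvalues of $T[\varphi_\sigma]$ are $(1-\zeta)\zeta^i$, $i\ge0$, where $\zeta/(1-\zeta)^2=b\sigma^2$. This proves the stated equality. With $\zeta=e^{-2t}$ it also gives
$$\sigma=\frac1{2\sqrt b\,\sinh t},\qquad\|T[\varphi_\sigma]\|_{(q)}=\frac{2\sinh t}{(2\sinh qt)^{1/q}},\qquad\frac{\partial\log\|T[\varphi_\sigma]\|_{(q)}}{\partial\log\sigma}=\frac{\tanh t}{\tanh qt}-1 .$$
The last expression lies in $(-1,0)$. It increases with $t$, because the quotient has logarithmic derivative $2/\sinh2t-2q/\sinh2qt>0$. So $\log\|T[\varphi_\sigma]\|_{(q)}$ is a concave function of $\log\sigma$.

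Choose $r\in(1,\infty)$ such that the slope of this function at $\sigma_0:=m^{-1/d}$ equals $-1/r'$. Since $\|\varphi_\sigma\|_{L_r}=\sigma^{-1/r'}\|\varphi_1\|_{L_r}$, the supremum $C$ in Theorem B.1 is then attained at $\sigma_0$.

Next, $\|p\|_{L_r}\le\|\varphi_1\|_{L_r}^d$. For $\mu$ this is an equality. For a bounded density it follows from $\|p\|_{L_r}\le\|p\|_{L_\infty}^{1/r'}$ and
$$\|\varphi_1\|_{L_r}=(2\pi)^{-1/(2r')}r^{-1/(2r)}\ge(2\pi e)^{-1/(2r')}.$$
Theorem B.1 and Hölder's inequality now yield
$$\sum_j\|T[p\mathbf 1_{A_j}]\|_{(q)}\le C^d\sum_j\|p\mathbf 1_{A_j}\|_{L_r}\le C^dm^{1/r'}\|p\|_{L_r}\le\big(C\|\varphi_{\sigma_0}\|_{L_r}\big)^d=\|T[\varphi_{\sigma_0}]\|_{(q)}^{\,d}.$$
This is the claimed inequality. ∎
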